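\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Hol}{\mathcal{C}^\beta_d(K)}

\title{Mean-square approximation and nonparametric regression with binary and ternary ReLU networks of minimal depth}
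\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $0<\beta<(d+3)/2$. We show that ternary ReLU networks with two hidden layers, $s$ nonzero weights and a scaled output approximate $\beta$-H\"older functions on $[0,1]^d$ with worst-case $L^2$ error of exact order $s^{-\frac{\beta}{d}\cdot\frac{d+1}{d+2}}$. For $d\geq2$, a third hidden layer raises the exponent to $\beta/d$, whereas binary weights lower it to $\beta/(d+1)$. For bounded design densities, least squares over truncated ternary networks with two hidden layers attains the minimax regression rate with no logarithmic factor. If the density is also bounded below, it does so with the smallest order of nonzero weights possible at this depth.
\end{abstract}

\section{Introduction}

Networks with weights in $\{\pm1\}$ (binary networks) or in $\{0,\pm1\}$ (ternary networks) are cheap to store and can be evaluated without multiplications. Beknazaryan \cite{B} showed that these restrictions cost little accuracy when the networks are deep. After a scaling of the output, ternary ReLU networks with $s$ nonzero weights and depth $O(\log s)$ approximate $\beta$-H\"older functions on $[0,1]^d$ uniformly within $O((s/\log s)^{-\beta/d})$. The same paper derives the regression rate $n^{-2\beta/(2\beta+d)}\log^2n$ for ternary networks of depth $O(\log n)$. Other deep one-bit approximations were constructed in \cite{GL}. Minimax rates without logarithmic factors have since been obtained for ReLU networks with real weights in \cite{OB} and \cite{N}. They were obtained in \cite{LSYZ} for ternary weights and $\beta\leq1$, with $19$ hidden layers and a specially designed activation function.

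With real weights and $\beta<(d+3)/2$, depth is not needed for the rate $s^{-\beta/d}$. One hidden layer attains it in $L^2$ (\cite{P}, \cite{LMX}) and in the sup norm (\cite{YZ}, \cite{MSX}). We ask how far the depth in \cite{B} can be reduced, and at what price.

One ternary hidden layer gives no convergence at all. We prove that two hidden layers do, but that they behave as if the dimension were
$$\kappa:=\frac{d(d+2)}{d+1}=d+1-\frac1{d+1}$$
instead of $d$. For $0<\beta<(d+3)/2$, the number of nonzero weights needed for a worst-case $L^2$ error $\varepsilon$ is as follows.
\begin{center}
\begin{tabular}{lll}
binary, two hidden layers ($d\geq2$) & $\varepsilon^{-(d+1)/\beta}$ & up to logarithms,\\[2pt]
ternary, two hidden layers ($d\geq1$) & $\varepsilon^{-\kappa/\beta}$ & up to constants,\\[2pt]
ternary, three hidden layers or the best depth ($d\geq2$) & $\varepsilon^{-d/\beta}$ & up to a logarithm.
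\end{tabular}
\end{center}
The second line is the main result. It also gives a least squares estimator with two ternary hidden layers that attains the rate $n^{-2\beta/(2\beta+d)}$ for bounded design densities. The lower bounds in the table hold for every $\beta>0$ and already in $L^1$. The upper bounds, unlike those of \cite{B}, are proved only in $L^2$ and for $\beta<(d+3)/2$.

The exponent $\kappa$ has an arithmetic origin. A ternary network with two hidden layers is locally a shallow network with integer coefficients, and a neuron costs about as many weights as the length of its coefficient vector. The lower bound comes from counting collections of integer vectors of given total length. This is the count that governs lattice zonotopes (\cite{BBL}, \cite{Bu}); integer networks were studied through lattice polytopes in \cite{HHL}. The main work is the matching upper bound. We place the neurons at rational points with small denominators, whose distribution was described by Marklof \cite{M}, and pass the errors made in rounding their coefficients to successively coarser sets of such points. This is related to the noise shaping of \cite{GL} and to the iterative thinning of measures in \cite{S}. The analytic Lemmas \ref{rep} and \ref{cancel} are variants of results for real weights in \cite{MSX} and \cite{LMX}. Dimension one needs a separate construction.

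\textit{Notation.} We write $|\bv|_1$ and $|\bv|_\infty$ for vector norms and $\|f\|_j$, $j\in\{1,2,\infty\}$, for the $L^j$ norm on $[0,1]^d$. The total variation of a signed measure $\mu$ is $|\mu|$. Positive constants $c,C,c_0,C_0,\dots$ depend only on $\beta$, $d$ and the H\"older radius $K$, unless stated otherwise, and $c,C$ may change from line to line. The symbol $\asymp$ means equality up to such constants. Throughout, $r:=(d+3)/2$.

\section{Function approximation with two and three hidden layers}

We use the model of \cite{B}. Let $\sigma(t)=\max\{0,t\}$ act on vectors coordinate-wise. A network with $L$ hidden layers of widths $p_1,\dots,p_L$ is a function
$$g(\bx)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_0(1,\bx))\big),\qquad \bx\in[0,1]^d,$$
where $W_i\in\R^{p_{i+1}\times p_i}$, $p_0=d+1$ and $p_{L+1}=1$. Its weights are the entries of the matrices $W_i$. Let $\cT(L,s)$ be the set of functions given by networks with $L$ hidden layers of arbitrary widths and with weights in $\{0,\pm1\}$, at most $s$ of them nonzero. Let $\cB(p_1,p_2)$ be the set of functions given by networks with weights in $\{\pm1\}$ and with two hidden layers of widths at most $p_1$ and $p_2$.

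With $\lfloor\beta\rfloor$ the largest integer strictly smaller than $\beta$, the H\"older ball $\Hol$ consists of the functions on $[0,1]^d$ with
$$\sum_{|\alpha|<\beta}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=\lfloor\beta\rfloor}\sup_{\bx\neq\by}\frac{|\partial^\alpha f(\bx)-\partial^\alpha f(\by)|}{|\bx-\by|_\infty^{\beta-\lfloor\beta\rfloor}}\leq K.$$
As in \cite{B}, the output of a network is multiplied by a scaling factor. For a class $\mathcal G$ of networks put
$$E_j(\mathcal G):=\sup_{f_0\in\Hol}\ \inf_{g\in\mathcal G,\ \lambda>0}\|f_0-\lambda g\|_j,\qquad j\in\{1,2,\infty\},$$
so that $E_1\leq E_2\leq E_\infty$. In this notation, Theorem 2.2 of \cite{B} gives
\begin{equation}\label{prev}
E_\infty(\cT(L,s))\leq C(s/\log s)^{-\beta/d}\quad\text{for some }L\leq C\log s .
\end{equation}
All ternary networks with one hidden layer are affine on one fixed open set (see the proof of Lemma \ref{count}), so their error does not tend to zero. Our main theorem treats the next depth.

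\begin{theorem}\label{main}
Let $d\geq1$ and $0<\beta<(d+3)/2$. Then, for all integers $s\geq1$,
$$c\,s^{-\beta/\kappa}\leq E_1(\cT(2,s))\leq E_2(\cT(2,s))\leq C\,s^{-\beta/\kappa},\qquad \kappa=\frac{d(d+2)}{d+1}.$$
The upper bound is attained with a scaling factor $\lambda(s)\asymp s^{(r-\beta)/\kappa-1}$ that does not depend on $f_0$. The lower bound holds for every $\beta>0$.
\end{theorem}

Since $\kappa>d$, the rate \eqref{prev} is impossible with two hidden layers. In $L^2$, one more layer recovers it and removes its logarithm. Further layers can gain at most one more logarithmic factor.

\begin{theorem}\label{three}
Let $d\geq2$ and $0<\beta<(d+3)/2$. Then, for all integers $s\geq2$,
$$c\,(s\log s)^{-\beta/d}\leq E_1\Big(\bigcup_{L\geq1}\cT(L,s)\Big)\leq E_2(\cT(3,s))\leq C\,s^{-\beta/d}.$$
The lower bound holds for every $\beta>0$.
\end{theorem}

Forbidding the weight $0$ changes the exponent in the other direction.

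\begin{theorem}\label{binary}
Let $d\geq2$ and $0<\beta<(d+3)/2$. Then, for all integers $p_1,p_2\geq2$,
\begin{align*}
E_2(\cB(p_1,p_2))&\leq C\big(p_1^{-\beta}+p_2^{-\beta/d}\big),\\
E_1(\cB(p_1,p_2))&\geq c\big((p_1\log(p_1p_2))^{-\beta}+(p_2\log p_1)^{-\beta/d}\big).
\end{align*}
The lower bound holds for every $\beta>0$.
\end{theorem}

The number of weights of a binary network with widths $p_1,p_2$ is of order $p_1p_2$. Under the assumptions of Theorem \ref{binary}, the best pair of widths with $p_1p_2\leq s$, $s\geq4$, therefore has a worst-case $L^2$ error between $c(s\log^2s)^{-\beta/(d+1)}$ and $Cs^{-\beta/(d+1)}$.

\begin{remark}\label{sup}
In Theorem \ref{main} one cannot in general replace $E_2$ by $E_\infty$. For $d=1$ the $L^2$ rate is $s^{-2\beta/3}$, but $E_\infty(\cT(2,s))\geq cs^{-\beta/2}$, as shown in Section 4. We do not determine the uniform rate for $d\geq2$, or the rates for $\beta\geq(d+3)/2$.
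\end{remark}

\section{Nonparametric regression with two ternary hidden layers}

Suppose that we observe $n$ independent pairs $(\mathbf X_i,Y_i)$ with
$$Y_i=f_0(\mathbf X_i)+\epsilon_i,\qquad f_0\in\Hol,$$
where the $\mathbf X_i$ have a common density $\pi$ on $[0,1]^d$ and the $\epsilon_i$ are standard normal and independent of the $\mathbf X_i$. The risk of an estimator $\hat f$ is $R(\hat f,f_0)=\EX\int(\hat f-f_0)^2\pi\,d\bx$. Fix $F\geq\max(K,1)$ and write $[h]_F=\max\{-F,\min\{F,h\}\}$. With $\lambda(s)$ from Theorem \ref{main}, define
$$s_n:=\big\lceil n^{\frac{\kappa}{2\beta+d}}\big\rceil,\qquad \mathcal F_n:=\big\{[\lambda(s_n)g]_F:\ g\in\cT(2,s_n)\big\},$$
and let
$$\hat f_n\in\argmin_{f\in\mathcal F_n}\sum_{i=1}^n(Y_i-f(\mathbf X_i))^2 .$$

\begin{theorem}\label{reg}
Let $d\geq1$, $0<\beta<(d+3)/2$ and $B\geq1$. The following hold with constants depending only on $\beta,d,K,F$ and $B$.

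\emph{(i)} If $\pi\leq B$, then
$$\sup_{f_0\in\Hol}R(\hat f_n,f_0)\leq Cn^{-\frac{2\beta}{2\beta+d}}.$$

\emph{(ii)} Let $\pi\geq1/B$ and $s\geq1$. Every estimator $\tilde f$ of the form $\lambda g$ or $[\lambda g]_F$, where $\lambda>0$ and $g\in\cT(2,s)$ may depend on the data, satisfies
$$\sup_{f_0\in\Hol}R(\tilde f,f_0)\geq cs^{-2\beta/\kappa}.$$
In particular, it can attain the bound in \emph{(i)} only if $s\geq cs_n$.
\end{theorem}

The rate in (i) is the minimax rate \cite{St}.

\begin{remark}\label{regthree}
For $d\geq2$, the bound in \emph{(i)} also holds for least squares over a subclass of $\mathcal F_n$ whose networks all lie in $\cT(3,Cn^{d/(2\beta+d)})$. For $\beta<(d+3)/2$ and bounded densities, this replaces the depth $O(\log n)$ of \cite{B} by $3$, removes a factor $\log n$ from the number of nonzero weights, and removes the factor $\log^2n$ from the risk. Up to scaling, the same networks lie in $\cB(Cn^{1/(2\beta+d)},Cn^{d/(2\beta+d)})$.
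\end{remark}

\section{Proofs}

An \emph{integer sum} is a function
$$G(\bx)=\sum_{j=1}^J\pm\,\sigma(\bv_j\cdot(1,\bx)),\qquad \bv_j\in\Z^{d+1}\setminus\{0\},\quad J\geq0.$$
The \emph{cost} of this representation is $\sum_j|\bv_j|_1$. The sets $\{\bw\cdot(1,\bx)=0\}$, where $\bw\in\{0,\pm1\}^{d+1}\setminus\{0\}$, cut $[0,1]^d$ into finitely many closed polytopes with nonempty interior. We call them \emph{cells}. They depend only on $d$.

\begin{lemma}\label{count}
\emph{(i)} An integer sum of cost $S$ belongs to $\cT(2,3S)$.

\emph{(ii)} On each cell, a function from $\cT(2,s)$ equals an integer sum of cost at most $(d+1)s$, and a function from $\cB(p_1,p_2)$ equals an integer sum with $J\leq p_2$ and $|\bv_j|_\infty\leq p_1$.

\emph{(iii)} For $s\geq1$ we have $\log\card\cT(2,s)\leq Cs^{(d+1)/(d+2)}=Cs^{d/\kappa}$.
\end{lemma}

\begin{proof}
(i) The coordinates of $(1,\bx)$ are nonnegative, so a first-layer neuron with one nonzero weight can copy any of them. The form $\bv_j\cdot(1,\bx)$ is a signed sum of $|\bv_j|_1$ such copies. In total we use $2S+J\leq3S$ nonzero weights.

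(ii) On a cell, every first-layer neuron equals $\bw\cdot(1,\bx)$ for some $\bw\in\{0,\pm1\}^{d+1}$. A second-layer neuron with $k$ nonzero incoming weights therefore equals $\sigma(\bv\cdot(1,\bx))$ with $\bv\in\Z^{d+1}$ and $|\bv|_\infty\leq k$.

(iii) An integer sum is determined by a multiset of pairs $(\pm,\bv)$. For every $t>0$, the number of multisets of cost at most $S$ is at most $e^{tS}\prod_{\bv\neq0}(1-e^{-t|\bv|_1})^{-2}$. Since $\sum_{\bv\neq0}e^{-y|\bv|_1}\leq Cy^{-d-1}$ for all $y>0$, the logarithm of this bound is
$$tS+2\sum_{k\geq1}\frac1k\sum_{\bv\neq0}e^{-kt|\bv|_1}\leq tS+Ct^{-d-1}.$$
Take $S=(d+1)s$ and $t=S^{-1/(d+2)}$, and apply (ii) on each cell.
\end{proof}

The next lemma is the usual entropy bound, in a form that is insensitive to scaling and truncation.

\begin{lemma}\label{lower}
Let $\beta>0$, $H\geq1$, and let $\mathcal G$ be a set of at most $e^H$ continuous functions. There is $f_0\in\Hol$ such that $\|f_0-h\|_1\geq cH^{-\beta/d}$ for every measurable $h$ with $\sgn h=\sgn g$ for some $g\in\mathcal G$.
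\end{lemma}

\begin{proof}
Fix a smooth $\varphi\not\equiv0$ with compact support in $(0,1)^d$. Put $N=\lceil(9H)^{1/d}\rceil$ and
$$f(\bx)=c_0N^{-\beta}\sum_{\bz\in\{0,\dots,N-1\}^d}\zeta_\bz\,\varphi(N\bx-\bz),$$
where the $\zeta_\bz$ are independent uniform signs. For small $c_0$ we always have $f\in\Hol$. The norm $A:=\|f\|_1\asymp N^{-\beta}$ does not depend on the signs. For fixed $g$ we have $\int f\sgn g=\sum_\bz\zeta_\bz a_\bz$ with $|a_\bz|\leq AN^{-d}$. By Hoeffding's inequality, this exceeds $A/2$ with probability at most $e^{-N^d/8}<e^{-H}$. So some realization $f_0$ has $\int f_0\sgn g\leq A/2$ for all $g\in\mathcal G$. Integrating the inequality $|f_0-h|\geq\frac12(|f_0|-f_0\sgn h)$ gives $\|f_0-h\|_1\geq A/4$.
\end{proof}

All upper bounds follow from one approximation result.

\begin{proposition}\label{key}
Let $d\geq1$, $0<\beta<r$, $N=2^m$ with an integer $m\geq0$, and $\lambda=N^{r-\beta-\kappa}$. For every $f_0\in\Hol$ there is an integer sum $G$ with $\|f_0-\lambda G\|_2\leq CN^{-\beta}$ and
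\begin{equation}\label{cost}
\sum_{j=1}^J|\bv_j|_1\leq C_0N^\kappa .
\end{equation}
If $d\geq2$, it can be chosen so that also
\begin{equation}\label{size}
J\leq C_0N^d\qquad\text{and}\qquad|\bv_j|_1\leq C_0N\quad\text{for all }j.
\end{equation}
\end{proposition}

We use three classical facts. First, every $f_0\in\Hol$ extends to a function on $\R^d$ with support in $[-1,2]^d$ and $\beta$-H\"older norm at most $C$ (\cite{Ste}, Chapter VI).

The second is the \emph{flatness theorem} (see \cite{KL}). There is $\omega=\omega(d)\geq1$ such that, if a convex body $\Omega\subset\R^{d+1}$ has no integer point in its interior, then some $\bz\in\Z^{d+1}\setminus\{0\}$ satisfies $\max_{\by\in\Omega}\bz\cdot\by-\min_{\by\in\Omega}\bz\cdot\by\leq\omega$.

The third is the Bramble--Hilbert lemma, including its fractional version \cite{DS}, combined with the Sobolev embedding. Let $\Pi$ be the space of polynomials on $\R^d$ of degree less than $r$. Since $r-d/2=3/2$, every cube $I$ of side $\delta$ and every $\phi\in H^r(I)$ satisfy
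\begin{equation}\label{BH}
\inf_{P\in\Pi}\sup_I|\phi-P|\leq C\delta^{3/2}|\phi|_{H^r(I)} .
\end{equation}
Here $|\cdot|_{H^r}$ is the Sobolev seminorm if $r$ is an integer and the Slobodeckij seminorm otherwise. In both cases its square is superadditive over disjoint cubes.

\medskip

In the next three lemmas $d\geq2$. Let $U=[-d,d)^d$, and let $\bx^{(i)}$ be the vector $\bx$ with its $i$-th coordinate deleted. For $\bu=(\bw,b)\in U$, where $\bw\in\R^{d-1}$, and for a finite signed measure $\mu$ on $U$, put
$$\sigma_{i,\bu}(\bx)=\sigma(x_i+\bw\cdot\bx^{(i)}+b),\qquad T_i\mu=\int_U\sigma_{i,\bu}\,d\mu(\bu),\qquad i=1,\dots,d.$$
For $\ell\geq0$ let $\mathcal D_\ell$ be the partition of $U$ into half-open cubes of side $2^{-\ell}$, and let
$$\langle\mu\rangle_\ell:=\Big(\sum_{I\in\mathcal D_\ell}|\mu|(I)^2\Big)^{1/2}.$$
Fourier transforms are normalized by $f(\bx)=\int\hat f(\xi)e^{\ii\xi\cdot\bx}d\xi$. Multiplying $\sigma$ by a smooth cutoff gives a compactly supported function $\rho$ with
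\begin{equation}\label{rho}
\sigma(t)=\int_\R\hat\rho(\tau)e^{\ii\tau t}d\tau\quad\text{for }|t|\leq d^2+1,\qquad|\hat\rho(\tau)|\leq C(1+|\tau|)^{-2}.
\end{equation}

\begin{lemma}\label{rep}
Let $0<\beta<r$, $f_0\in\Hol$ and $N\geq1$. There are $g_1,\dots,g_d\in L^2(U)$ and an affine function $A$ such that
$$\Big\|f_0-A-\sum_{i=1}^dT_i(g_i\,d\bu)\Big\|_2\leq CN^{-\beta}.$$
The norms $\|g_i\|_{L^2(U)}$ and the absolute values of the coefficients of $A$ are at most $CN^{r-\beta}$.
\end{lemma}

\begin{proof}
Let $f$ be the extension of $f_0$. For $t\geq1$, its differences of order $\lfloor\beta\rfloor+1$ with step $1/t$ in a coordinate direction have $L^2(\R^d)$ norm at most $Ct^{-\beta}$. By Plancherel's theorem, $\int_{t\leq|\xi|_\infty<2t}|\hat f|^2\leq Ct^{-2\beta}$. Hence $f_N(\bx)=\int_{|\xi|_\infty\leq N}\hat f(\xi)e^{\ii\xi\cdot\bx}d\xi$ satisfies $\|f_0-f_N\|_2\leq CN^{-\beta}$, and
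$$V^2:=\int_{|\xi|_\infty\leq N}(1+|\xi|_\infty)^{d+3}|\hat f(\xi)|^2d\xi\leq CN^{2(r-\beta)} .$$

Split the integral defining $f_N$ over the $d$ cones $\{|\xi_i|=|\xi|_\infty\}$. By symmetry it suffices to treat $i=d$. The substitution $\xi=(\tau\bw,\tau)$ turns this part into
$$\int_{[-1,1]^{d-1}}h_\bw(x_d+\bw\cdot\bx^{(d)})\,d\bw,\qquad h_\bw(t)=\int_{-N}^N\hat f(\tau\bw,\tau)|\tau|^{d-1}e^{\ii\tau t}d\tau .$$
The function $h_\bw$ is real and is evaluated only on $[-d,d]$, where
$$h_\bw(t)=h_\bw(-d)+h_\bw'(-d)(t+d)+\int_{-d}^dh_\bw''(-b)\,\sigma(t+b)\,db.$$
Set $g_d(\bw,b)=h''_\bw(-b)$ for $|\bw|_\infty\leq1$, and $g_d=0$ elsewhere. Plancherel's theorem in $t$ gives
$$\|g_d\|_{L^2(U)}^2\leq C\int_{[-1,1]^{d-1}}\int_{-N}^N|\hat f(\tau\bw,\tau)|^2|\tau|^{2d+2}\,d\tau\,d\bw\leq CV^2.$$
The remaining terms integrate to an affine function. Its coefficients are bounded by $C\int_{|\xi|_\infty\leq N}(1+|\xi|_\infty)|\hat f|$, which is at most $CV$ by the Cauchy--Schwarz inequality.
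\end{proof}

\begin{lemma}\label{cancel}
If $\int_IP\,d\mu=0$ for all $I\in\mathcal D_\ell$ and $P\in\Pi$, then $\|T_i\mu\|_2\leq C2^{-3\ell/2}\langle\mu\rangle_\ell$.
\end{lemma}

\begin{proof}
We may take $i=d$. Let $\psi$ be a real function that vanishes outside $[0,1]^d$ and has $\|\psi\|_2=1$. Put $\phi(\bu)=\int\psi\,\sigma_{d,\bu}\,d\bx$. We claim that $|\phi|_{H^r(U)}\leq C$. Write $\psi_\tau(\by)=\int\psi(\by,t)e^{\ii\tau t}dt$ for $\by\in\R^{d-1}$. By \eqref{rho}, on $U$ we have
$$\phi(\bw,b)=\int_\R\int_{\R^{d-1}}\hat\rho(\tau)\,\psi_\tau(\by)\,e^{\ii\tau(\by\cdot\bw+b)}\,d\by\,d\tau .$$
The part of the integral with $|\tau|\leq1$ has all its partial derivatives bounded by $C$. The part with $|\tau|>1$ is a function on $\R^d$ whose Fourier transform at $(\eta,\tau)$, $|\tau|>1$, is $\hat\rho(\tau)|\tau|^{1-d}\psi_\tau(\eta/\tau)$. This vanishes unless $|\eta|_\infty\leq|\tau|$. The squared $H^r(\R^d)$ norm of that part is therefore at most
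$$C\iint|\tau|^{2r-4+2(1-d)}|\psi_\tau(\eta/\tau)|^2\,d\eta\,d\tau=C\iint|\tau|^{2r-d-3}|\psi_\tau(\by)|^2\,d\by\,d\tau\leq C,$$
because $2r=d+3$. This proves the claim. Now \eqref{BH} and the Cauchy--Schwarz inequality give
$$\Big|\int\psi\,T_d\mu\,d\bx\Big|=\Big|\int_U\phi\,d\mu\Big|\leq C2^{-3\ell/2}\sum_{I\in\mathcal D_\ell}|\mu|(I)\,|\phi|_{H^r(I)}\leq C2^{-3\ell/2}\langle\mu\rangle_\ell .$$
Taking the supremum over $\psi$ completes the proof.
\end{proof}

For a rational point $\bu$, let $q_\bu$ be the least positive integer with $q_\bu\bu\in\Z^d$. The moment bound in the next lemma is a special case of results in \cite{M}. We include a short proof.

\begin{lemma}\label{nodes}
For every $\ell\geq0$ there is a set $Z_\ell\subset U$ of rational points, with at most $C$ points in each cube of $\mathcal D_\ell$, such that:

\emph{(i)} $q_\bu\leq C2^\ell$ for all $\bu\in Z_\ell$, and $\sum_{\bu\in Z_\ell}q_\bu^2\leq C2^{\ell(2\kappa-d)}$;

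\emph{(ii)} for every finite signed measure $\mu$ on $U$ there is a signed measure $\mu'$ on $Z_\ell$ such that $\int_IP\,d\mu'=\int_IP\,d\mu$ and $|\mu'|(I)\leq2|\mu|(I)$ for all $I\in\mathcal D_\ell$ and $P\in\Pi$.
\end{lemma}

\begin{proof}
Divide each $I\in\mathcal D_\ell$ into subcubes of side $1/M$, where $M=D2^\ell$ and $D=D(d)$ is a large integer. In the interior of each subcube choose a rational point $\bu$ with the smallest $q_\bu$. These points form $Z_\ell$.

(ii) By scaling and the equivalence of norms on $\Pi$, we have $\sup_I|\nabla P|_1\leq C2^\ell\sup_I|P|$. For large $D$ this gives $\sup_I|P|\leq2\max_{Z_\ell\cap I}|P|$. So $P\mapsto\int_IP\,d\mu$ is a functional of norm at most $2|\mu|(I)$ on a subspace of $l_\infty(Z_\ell\cap I)$. A norm-preserving extension of it defines $\mu'$ on $I$.

(i) The center of a subcube has denominator at most $2M$, so $q_\bu\leq2M$. Let $t>2\omega$, and consider a subcube with center $\bu_0$ whose chosen point has denominator larger than $t$. The body
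$$\Omega=\big\{(q,\,q\bu_0+\by):\ t/2\leq q\leq t,\ |\by|_\infty\leq t/(4M)\big\}$$
has no interior integer point, since such a point $(q,\mathbf a)$ would satisfy $q<t$ and $|\mathbf a/q-\bu_0|_\infty<1/(2M)$. By the flatness theorem there is a nonzero $(z_0,\bz)\in\Z\times\Z^d$ with
$$\frac t2\,|z_0+\bz\cdot\bu_0|+\frac t{2M}\,|\bz|_1\leq\omega .$$
As $t>2\omega$, we have $\bz\neq0$. Thus $1\leq|\bz|_1\leq2\omega M/t$, and the whole subcube lies in the set $\{\bu\in U:\dist(\bz\cdot\bu,\Z)\leq2\omega/t\}$. This set has volume at most $C/t$, and there are at most $C(M/t)^d$ possible vectors $\bz$. The subcubes with denominator larger than $t$ therefore have total volume at most $CM^dt^{-d-1}$. With $Q=2\omega M^{d/(d+1)}$ and $d\geq2$ we obtain
$$M^{-d}\sum_{\bu\in Z_\ell}q_\bu^2\leq CQ^2+C\int_Q^\infty t\cdot M^dt^{-d-1}\,dt\leq CM^{2d/(d+1)} .$$
It remains to note that $d+2d/(d+1)=2\kappa-d$.
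\end{proof}

\begin{proof}[Proof of Proposition \ref{key} for $d\geq2$]
Take $A$ and $g_1,\dots,g_d$ from Lemma \ref{rep}. Fix $i$ and put $\mu_m=\lambda^{-1}g_i\,d\bu$. For $\ell=m,m-1,\dots,0$ do the following. Apply Lemma \ref{nodes}(ii) to $\mu_\ell$ to get a measure $\mu_\ell'$ on $Z_\ell$. Round its mass at each $\bu\in Z_\ell$ towards zero to an integer multiple $k_\bu q_\bu$ of $q_\bu$, and call the rounded measure $\nu_\ell$. Pass the remainder $\mu_{\ell-1}:=\mu_\ell'-\nu_\ell$ to the next step. Then
\begin{equation}\label{tele}
\mu_m=\sum_{\ell=0}^m\nu_\ell+\sum_{\ell=0}^m(\mu_\ell-\mu_\ell')+\mu_{-1}.
\end{equation}

We have
\begin{equation}\label{mass}
\langle\mu_\ell\rangle_\ell\leq C2^{\ell(\kappa-d/2)},\qquad 0\leq\ell\leq m.
\end{equation}
For $\ell=m$ this follows from $\|\lambda^{-1}g_i\|_{L^2(U)}\leq CN^\kappa$ and the Cauchy--Schwarz inequality. For $\ell<m$, the measure $\mu_\ell$ is carried by $Z_{\ell+1}$ and its mass at $\bu$ is at most $q_\bu$ in absolute value. Each cube of $\mathcal D_\ell$ contains at most $C$ points of $Z_{\ell+1}$, so \eqref{mass} follows from Lemma \ref{nodes}(i). This bound does not use the earlier steps, so the constants do not accumulate. In the same way $|\mu_{-1}|(U)\leq C$.

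Since $\langle\mu_\ell-\mu'_\ell\rangle_\ell\leq3\langle\mu_\ell\rangle_\ell$, Lemma \ref{cancel} together with \eqref{tele} and \eqref{mass} gives
$$\Big\|T_i\mu_m-\sum_{\ell=0}^mT_i\nu_\ell\Big\|_2\leq C+C\sum_{\ell=0}^m2^{\ell(\kappa-r)}\leq CN^{\kappa-r}.$$
Here we used that $\kappa-r=\frac{d^2-3}{2(d+1)}>0$ for $d\geq2$.

Next, $T_i\nu_\ell=\sum_{\bu\in Z_\ell}k_\bu\,q_\bu\sigma_{i,\bu}$. By positive homogeneity, $q_\bu\sigma_{i,\bu}(\bx)=\sigma(\bv\cdot(1,\bx))$ for a nonzero integer vector $\bv$ with $|\bv|_1\leq(d^2+1)q_\bu\leq CN$. Moreover,
$$\sum_{\bu\in Z_\ell}|k_\bu|q_\bu\leq|\mu'_\ell|(U)\leq2|\mu_\ell|(U)\leq C2^{\ell d/2}\langle\mu_\ell\rangle_\ell\leq C2^{\ell\kappa}.$$
The coefficients of $A/\lambda$ are bounded by $CN^\kappa$. Rounding them to integers changes this function by at most $d+1$ and gives an integer combination of $\sigma(1),\sigma(x_1),\dots,\sigma(x_d)$. Let $G$ be the sum of this combination and of all the $T_i\nu_\ell$, over all $i$ and $\ell$. Then
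$$\|f_0-\lambda G\|_2\leq CN^{-\beta}+C\lambda N^{\kappa-r}\leq CN^{-\beta}.$$

The function $G$ consists of at most $CN^d$ terms $k\,\sigma(\bv\cdot(1,\bx))$ with $k\in\Z$, $|\bv|_1\leq CN$ and $\sum|k||\bv|_1\leq CN^\kappa$. Write each $|k|$ as a sum of at most $1+|k||\bv|_1/N$ positive integers not exceeding $\lceil N/|\bv|_1\rceil$, and move these integers inside $\sigma$. This represents $G$ as an integer sum of cost at most $CN^\kappa$. Its vectors have length at most $CN$, and it has at most $C(N^d+N^{\kappa-1})\leq CN^d$ terms.
\end{proof}

For $d=1$ we have $\kappa=3/2<r=2$, and the coarse scales would dominate the error of this construction. We use a zigzag of lines with integer coefficients instead.

\begin{proof}[Proof of Proposition \ref{key} for $d=1$]
Here $\lambda=N^{1/2-\beta}$. Convolve the extension of $f_0$ with an even mollifier of width $1/N$ and divide by $\lambda$. This gives a function $h$ on $\R$ with $\|f_0-\lambda h\|_\infty\leq CN^{-\beta}$ and $|h|+|h'|+|h''|\leq CN^{3/2}$. It suffices to find an integer sum $G$ of cost at most $CN^{3/2}$ with $\|h-G\|_2^2\leq C/N$.

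Put $\eta=N^{-5/2}$ and define the $1$-periodic step size
$$\delta(t)=\min_{(q,a)\in\Z^2\setminus\{0\}}\max\big\{(\eta|q|)^{1/2},\ (\eta|qt-a|)^{1/3}\big\}.$$
Each maximum is $\frac13$-Lipschitz in $t$: where the second term $y$ is the larger one, its derivative has modulus $\eta|q|/(3y^2)\leq\frac13$. So $\delta$ is $\frac13$-Lipschitz. Clearly $\delta\geq\eta^{1/2}$. Dirichlet's theorem gives $1\leq q\leq N^{1/2}$ and $a$ with $|qt-a|\leq N^{-1/2}$, so $\delta\leq1/N$.

If $\delta(t)<y\leq1/N$, then $\dist(qt,\Z)<y^3/\eta$ for some $1\leq q<y^2/\eta$. (The case $q=0$ is excluded because $y^3/\eta\leq1$.) Such $t\in[0,1]$ form a set of measure at most $2y^5/\eta^2=2(Ny)^5$. Summing over dyadic values of $y$ gives
\begin{equation}\label{moment}
\int_0^2\delta(t)^{-4}dt\leq CN^4 .
\end{equation}

Let $t_0=0$, $\delta_j=\delta(t_j)$ and $t_{j+1}=t_j+\delta_j$. Stop at the first index $J_0$ with $t_{J_0}\geq1$; then $t_{J_0}\leq2$. On $[t_j,t_{j+1}]$ we have $\frac23\delta_j\leq\delta\leq\frac43\delta_j$. Put $\theta_j=\eta/\delta_j^2$. Then $\theta_{j+1}\asymp\theta_j$ and $\theta_j\geq N^{-1/2}\geq N^{3/2}\delta_j^2$. By \eqref{moment},
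\begin{equation}\label{sums}
\sum_{j<J_0}\theta_j^2\delta_j\leq C\eta^2N^4=C/N,\qquad\sum_{j<J_0}\theta_j/\delta_j\leq C\eta N^4=CN^{3/2}.
\end{equation}

For every real affine function $P$ there is an affine function $A(t)=\alpha_0+\alpha_1t$ with integer coefficients such that
\begin{equation}\label{line}
|A(t_j)-P(t_j)|\leq\omega\theta_j,\qquad\delta_j|A'-P'|\leq\omega\theta_j .
\end{equation}
Indeed, \eqref{line} defines a parallelogram of pairs $(\alpha_0,\alpha_1)\in\R^2$. For a nonzero $(q,a)\in\Z^2$, the values of $q\alpha_0+a\alpha_1=qA(t_j)+(a-qt_j)A'$ on it fill an interval of length $2\omega\theta_j(|q|+|qt_j-a|/\delta_j)$. By the definition of $\delta_j$, one of $|q|$ and $|qt_j-a|/\delta_j$ is at least $1/\theta_j$. The length is thus at least $2\omega$, and the flatness theorem gives an integer point.

For $0\leq j\leq J_0$, let $A_j$ be given by \eqref{line} for
$$P(t)=h(t_j)+h'(t_j)(t-t_j)+(-1)^jC_1\theta_j\,\frac{t-t_j}{\delta_j},$$
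where $C_1$ is a large constant. By Taylor's formula and $N^{3/2}\delta_j^2\leq\theta_j$,
\begin{equation}\label{zig}
\Big|A_j(t)-h(t)-(-1)^jC_1\theta_j\,\frac{t-t_j}{\delta_j}\Big|\leq C_2\theta_j\qquad\text{for }|t-t_j|\leq2\delta_j,
\end{equation}
with $C_2$ independent of $C_1$. On $[t_j,t_{j+1}]$ this estimate applies to both $A_j$ and $A_{j+1}$. Hence $\Lambda_j:=(-1)^j(A_j-A_{j+1})$ satisfies
$$\Lambda_j(t_j)\leq-C_1\theta_{j+1}\frac{\delta_j}{\delta_{j+1}}+C_2(\theta_j+\theta_{j+1}),\qquad\Lambda_j(t_{j+1})\geq C_1\theta_j-C_2(\theta_j+\theta_{j+1}).$$
Fix $C_1$ so large that the first bound is negative and the second is positive. Then $\Lambda_j$ is increasing and vanishes inside $(t_j,t_{j+1})$. Therefore
$$G=A_0-\sum_{j<J_0}(-1)^j\sigma(\Lambda_j)$$
equals $A_j$ or $A_{j+1}$ at each point of $[t_j,t_{j+1}]$. By \eqref{zig}, $|G-h|\leq C\theta_j$ there, and \eqref{sums} gives $\|G-h\|_2^2\leq C/N$.

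By \eqref{zig} we also have $|\Lambda_j|\leq C\theta_j$ on $[t_j,t_{j+1}]$. So the slope of $\Lambda_j$ is at most $C\theta_j/\delta_j$. The same bound holds for its constant term, because its zero lies in $[0,2]$. The function $A_0$ is a signed sum of at most $C(N^{3/2}+\theta_0/\delta_0)$ terms $\sigma(1)$ and $\sigma(t)$. By \eqref{sums}, $G$ is an integer sum of cost at most $CN^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound follows from Lemma \ref{count}(iii) and Lemma \ref{lower} with $H=Cs^{d/\kappa}$. For the upper bound, let $N\geq1$ be the largest power of two with $3C_0N^\kappa\leq s$, and put $\lambda(s)=N^{r-\beta-\kappa}$. Then $N\asymp s^{1/\kappa}$, and the integer sum from Proposition \ref{key} lies in $\cT(2,s)$ by Lemma \ref{count}(i). If there is no such $N$, then $s<3C_0$ and we take $g=0$ and $\lambda(s)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
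Take $G$ from Proposition \ref{key} and put $M=\lceil C_0N\rceil$. The first hidden layer makes $M$ copies of each of $1,x_1,\dots,x_d$. The second adds copies to form $k,kx_1,\dots,kx_d$ for $k=1,\dots,M$. By \eqref{size}, each term of $G$ is then a third-layer neuron with at most $d+1$ nonzero incoming weights. The number of nonzero weights is at most
$$(d+1)(M+M^2)+(d+2)J\leq CN^d,$$
since $d\geq2$. Choosing the largest $N$ with $CN^d\leq s$ proves the upper bound. For bounded $s$ it is trivial.

For the lower bound, note that a ternary network of any depth is determined, as a function, by the directed graph of its nonzero weights. This graph has at most $s$ signed edges and at most $2s+d+2$ vertices, including the inputs and the output. There are at most $(2(2s+d+2)^2+1)^s$ such graphs, so Lemma \ref{lower} applies with $H=Cs\log s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{binary}]
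For the upper bound we use, as in \cite{B}, the functions $y_0=1+x_1+\dots+x_d$ and $y_i=y_0-2x_i$, $i=1,\dots,d$. They have coefficients $\pm1$ and are nonnegative on $[0,1]^d$, so they are first-layer neurons. We have
$$2x_i=y_0-y_i,\qquad 2=(2-d)y_0+y_1+\dots+y_d .$$
For $G$ from Proposition \ref{key}, each $4\bv_j\cdot(1,\bx)$ is therefore a combination of $y_0,\dots,y_d$ with even integer coefficients of modulus at most $2M$, for an integer $M\leq CN$. Every such coefficient is a sum of $2M$ signs. With $2M$ copies of each $y_i$ in the first layer we get $4G\in\cB(CN,CN^d)$. Now choose the largest $N$ with $CN\leq p_1$ and $CN^d\leq p_2$. If there is none, the bound is trivial.

By Lemma \ref{count}(ii), $\log\card\cB(p_1,p_2)\leq Cp_2\log p_1$. Lemma \ref{lower} gives the second term of the lower bound. For the first term we use a plane wave whose frequency is far from every line spanned by a short integer vector.

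Fix a cube $\Delta=\bx_0+[-2\gamma,2\gamma]^d$ with rational vertices inside one cell, and put $p=p_1p_2$. Let $g\in\cB(p_1,p_2)$, and represent it on $\Delta$ as in Lemma \ref{count}(ii). We first bound the scaling factor. The maximum of $|g|$ on $\Delta$ is attained at a vertex of the subdivision of $\Delta$ by the hyperplanes $\bv_j\cdot(1,\bx)=0$. By Cramer's rule, the coordinates of this vertex have a common denominator at most $Cp_1^d$. So either $g=0$ on $\Delta$ or $\max_\Delta|g|\geq cp_1^{-d}$. Since $g$ is $Cp$-Lipschitz on $\Delta$, the second case gives $\|g\|_1\geq cp^{-d(d+2)}$. We only need to consider approximations with $\|f_0-\lambda g\|_1\leq K$, and for these
\begin{equation}\label{scale}
g=0\text{ on }\Delta\qquad\text{or}\qquad\lambda\leq Cp^{d(d+2)} .
\end{equation}

For an integer $k\geq1$, let $\chi$ be the density of $\bx_0+\mathbf V_0+(\mathbf V_1+\dots+\mathbf V_k)/k$, where the $\mathbf V_i$ are independent and uniform on $[-\gamma,\gamma]^d$. Then $\chi$ is supported in $\Delta$ and $\chi\leq(2\gamma)^{-d}$. With $R=ek/\gamma$,
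\begin{equation}\label{decay}
\Big|\int\chi(\bx)e^{\ii\zeta\cdot\bx}d\bx\Big|\leq\Big(\frac{k}{\gamma|\zeta|_\infty}\Big)^k\leq e^{-k}\qquad\text{whenever }|\zeta|_\infty\geq R .
\end{equation}
Let $\xi=(4p_1R,2R,0,\dots,0)$. Then $|\xi+\tau\bw|_\infty\geq R$ for all $\tau\in\R$ and all $\bw\in\Z^d$ with $|\bw|_\infty\leq p_1$. Indeed, if $|2R+\tau w_2|<R$, then $w_2\neq0$ and $|\tau|<3R$, so $|4p_1R+\tau w_1|\geq p_1R$.

Apply \eqref{rho} with $t=\bv_j\cdot(1,\bx)/p_1$ to each term of $g$. Together with \eqref{scale} and \eqref{decay} this gives
$$\Big|\int\chi(\bx)e^{\ii\xi\cdot\bx}\lambda g(\bx)\,d\bx\Big|\leq Cp^{d(d+2)+1}e^{-k}.$$
Take $f_0(\bx)=a\cos(\xi\cdot\bx)$ with $a=c_0(p_1R)^{-\beta}$, which lies in $\Hol$ for small $c_0$. By \eqref{decay} with $\zeta=2\xi$,
$$\Big|\int\chi(\bx)e^{\ii\xi\cdot\bx}f_0(\bx)\,d\bx\Big|\geq\frac a2(1-e^{-k})\geq\frac a4 .$$
Choose $k=\lceil C_3\log p\rceil$ with $C_3$ so large that $Cp^{d(d+2)+1}e^{-k}\leq a/8$. Then
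$$\|f_0-\lambda g\|_1\geq(2\gamma)^da/8\geq c(p_1\log p)^{-\beta},$$
which is the first term of the lower bound.
\end{proof}

\begin{proof}[Proof of the bound in Remark \ref{sup}]
For $d=1$ the only cell is $[0,1]$. So for $g\in\cT(2,s)$ the value $g(0)$ is an integer and $g'$ has total variation at most $2s$. Let $N=\lceil2\sqrt s\,\rceil+1$ and $a=c_0N^{-\beta}$. For small $c_0$ there is a cosine wave $f_0\in\mathcal C_1^\beta(K)$ with $f_0(j/N)=(-1)^ja$ for $j=0,\dots,N$. Suppose that $\|f_0-\lambda g\|_\infty\leq a/2$. Then $g(0)\geq1$, so $\lambda\leq3a/2$. The mean slopes of $\lambda g$ on the intervals $[j/N,(j+1)/N]$ alternate in sign and have modulus at least $aN$. The variation of $g'$ is therefore at least $2aN(N-1)/\lambda\geq\frac43N(N-1)>2s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reg} and Remark \ref{regthree}]
We use the following case of Lemma 4 in \cite{SH}. Let $\mathcal F$ be a finite class of at least three functions bounded by $F\geq1$, and let $|f_0|\leq F$. Then the least squares estimator $\hat f$ over $\mathcal F$ satisfies
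$$R(\hat f,f_0)\leq4\Big[\inf_{f\in\mathcal F}\int(f-f_0)^2\pi\,d\bx+F^2\,\frac{18\log_2\card\mathcal F+72}{n}\Big].$$
Since the risk of $\hat f_n$ is at most $4F^2$, we may assume that $n$ is large. Truncation does not increase the pointwise distance to $f_0$. Hence, by Theorem \ref{main}, the infimum over $\mathcal F_n$ is at most $CBs_n^{-2\beta/\kappa}\leq Cn^{-2\beta/(2\beta+d)}$. By Lemma \ref{count}(iii),
$$\frac{\log_2\card\mathcal F_n}{n}\leq\frac{Cs_n^{d/\kappa}}n\leq Cn^{-\frac{2\beta}{2\beta+d}} .$$
This proves (i).

For (ii), take $f_0$ from Lemma \ref{lower} with $\mathcal G=\cT(2,s)$. Scaling and truncation preserve signs, so every possible value of $\tilde f$ satisfies
$$\int(\tilde f-f_0)^2\pi\,d\bx\geq B^{-1}\|\tilde f-f_0\|_1^2\geq cs^{-2\beta/\kappa}.$$

For Remark \ref{regthree}, let $N\asymp n^{1/(2\beta+d)}$ be the number used for $s=s_n$ in the proof of Theorem \ref{main}. Keep only those $g\in\cT(2,s_n)$ that are integer sums satisfying \eqref{cost} and \eqref{size}. This subclass contains the approximations used above, so the proof of (i) applies to it. By the proofs of Theorems \ref{three} and \ref{binary}, each such $g$ lies in $\cT(3,CN^d)$, and $4g$ lies in $\cB(CN,CN^d)$.
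\end{proof}

\end{document}
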